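# Beyond Hessian Blocks: Optimal Block-Diagonal Preconditioning under Repartitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which blocks a block-diagonal preconditioner should use when the coordinates are randomly repartitioned in every iteration. For a fixed partition, the diagonal blocks of the Hessian are known to be nearly optimal. We show that this fails under repartitioning. For quadratics with delocalized eigenvectors and well-conditioned random blocks, we determine the best mean-square rate up to constant factors. With blocks of size $b$ and Hessian eigenvalues $h_i$, the smallest eigenvalue is replaced by the solution $\sigma$ of $\sum_i(\sigma/h_i-1)_+^2=b$, which can be $\sqrt b$ times larger. With momentum, the best rate is of order $\sqrt\sigma$. On lattice Laplacians, random partitions then beat every static partition from dimension three on, and their rate is independent of the mesh from dimension five on. For an arbitrary $n\times n$ Hessian and no momentum, no choice of blocks has a rate above $4(n\lambda^2)^{1/3}$, where $\lambda$ is the eigenvalue that governs Hessian blocks. This bound is attained up to an absolute constant.

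## 1 Introduction

Suppose that $K$ parallel tasks are to solve

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\tfrac12x^\top Hx-c^\top x,\qquad H\succ0 .$$

If the coordinates are split among the tasks by a partition $\mathcal P$, and $B$ is block-diagonal with respect to $\mathcal P$, then the update

$$x_{t+1}=x_t-B\nabla f(x_t)$$

separates into $K$ independent computations. Two things must be chosen: the partition and the contents of the blocks.

Mendler-Dünner and Lucchi (2020) studied the first choice. For quadratics they take $B=\frac1K H_{\mathcal P}^{-1}$, where $H_{\mathcal P}$ keeps the diagonal blocks of $H$, and draw a fresh partition in each step. They prove the rate $\lambda/K$, where

$$\lambda:=\lambda_{\min}\big(\mathbb E[H_{\mathcal P}^{-1}]H\big),$$

and observe that ideally $\mathbb E[H_{\mathcal P}^{-1}]$ would be close to $H^{-1}$. Their algorithm, however, accepts any matrix $Q$ in place of $H$. This suggests a question about the second choice: *once the partition is random, is the Hessian still the right matrix to cut into blocks?*

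We show that it is not, and determine how much can be gained. A static preconditioner must be stable by itself, and this forces it to lie below $2H_{\mathcal P}^{-1}$. A random preconditioner only has to be stable in mean square. It may overshoot heavily in a few directions, provided that these directions change with the partition. The constraint on its operator norm thus relaxes to a constraint on its Frobenius norm, and the extra room can be spent on the small eigenvalues of $H$.

We give explicit blocks that exploit this (Theorem 2) and prove them optimal up to constants on a class of matrices that includes lattice Laplacians (Theorem 3). For arbitrary $H$ we find the sharp limit on the gain (Theorems 4 and 6).

## 2 Background

### 2.1 Random Blocks

The eigenvalue $\lambda$ also governs serial block methods (Gower and Richtárik, 2015; Qu et al., 2016). Tu et al. (2017) showed that the resulting rate is tight for randomized block Gauss–Seidel, that random blocks can be arbitrarily better than fixed ones, and how to add momentum. Later work proves that suitable random blocks remove the influence of the *largest* eigenvalues of $H$ (Mutný et al., 2020; Dereziński and Yang, 2024; Dereziński et al., 2024). All these methods solve the true subproblem on each block, exactly or approximately, and their spectral bounds still degrade with the *smallest* eigenvalue. That is the dependence we improve.

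### 2.2 Optimal Preconditioners

For a fixed partition, $H_{\mathcal P}$ minimizes the condition number among block-diagonal preconditioners up to a factor $K$. This is due to van der Sluis (1969) for diagonal matrices; see Demmel (2023) for blocks. For $K=2$ it is exactly optimal (Eisenstat et al., 1982). We know of no earlier study of the corresponding problem under repartitioning.

Several of our ingredients are known:

- Cohen et al. (2014) analyze random preconditioners through their moments alone.
- Dereziński et al. (2020) alter local regularizers to debias averaged Newton steps when the data points are subsampled.
- Rescaling sampled entries to obtain an unbiased matrix is standard (Achlioptas and McSherry, 2007), as is treating low modes separately (Nicolaides, 1987).
- Our proofs use the second-moment operator of a random iteration (as in Agaskar et al., 2014) and a mean-square small-gain argument in the spirit of Willems and Blankenship (1971).

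## 3 Method

### 3.1 Notation

Let $n=Kb$ with $K,b\ge2$. A *partition* $\mathcal P=\{\mathcal P_1,\dots,\mathcal P_K\}$ of $[n]$ always has blocks of size $b$, and a random partition is uniformly distributed. We write $i\sim j$ if $i$ and $j$ share a block. For $i\ne j$ this has probability

$$p=\frac{b-1}{n-1}\in\Big[\frac1{2K},\frac1K\Big].$$

The matrix $X_{\mathcal P}$ keeps the entries $X_{ij}$ with $i\sim j$ and is zero elsewhere. We write $\operatorname{diag}X$ for the diagonal part of $X$, and $X_+$ for the spectral positive part of a symmetric $X$.

We scale $f$ so that $H\preceq I$, and denote the eigenvalues of $H$ by $h_1\le\dots\le h_n$. The minimizer is $x^\star$ and the minimum is $f^\star$. Finally,

$$\Lambda_{\mathcal P}:=H^{1/2}H_{\mathcal P}^{-1}H^{1/2},\qquad \Lambda:=\mathbb E[\Lambda_{\mathcal P}],\qquad\text{so that }\lambda=\lambda_{\min}(\Lambda).$$

### 3.2 Block Rules

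**Definition 1 (Block rule).** A *block rule* assigns to each partition $\mathcal P$ a positive semidefinite matrix $B(\mathcal P)$ that is block-diagonal with respect to $\mathcal P$. It may depend on $H$ in any way.

> **Algorithm 1.** Preconditioning with a block rule
>
> **Input:** block rule $B$, momentum $\beta\in[0,1)$, starting point $x_{-1}=x_0$.
>
> For $t=0,1,\dots$:
> 1. Let $\mathcal P^t$ be a fixed partition (*static*) or an independent random partition (*dynamic*).
> 2. Set $y_t=x_t+\beta(x_t-x_{t-1})$.
> 3. In parallel over the blocks, set $x_{t+1}=y_t-B(\mathcal P^t)\nabla f(y_t)$.

The method of Mendler-Dünner and Lucchi is the case $\beta=0$, $B(\mathcal P)=\eta Q_{\mathcal P}^{-1}$. We call $\eta H_{\mathcal P}^{-1}$ the *Hessian rule*. The *rate* of Algorithm 1 is

$$\delta:=1-\sup_{x_0}\ \limsup_{t\to\infty}\big(\mathbb E[f(x_t)-f^\star]\big)^{1/t}.$$

Under dynamic partitioning, let $\delta^\star(H)$ be the supremum of $\delta$ over all block rules with $\beta=0$. Let $\delta^\star_{\rm mom}(H)$ be the supremum over all block rules and all $\beta$.

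### 3.3 Masking the Inverse

Our rule cuts an approximate inverse into blocks. For $s>0$, put

$$C:=(sH^{-1}-2I)_+,\qquad W:=\frac12I+\frac1{16}\Big(\operatorname{diag}C+\frac{C-\operatorname{diag}C}{p}\Big),\qquad B(\mathcal P):=W_{\mathcal P}. \tag{1}$$

Then $\mathbb E[W_{\mathcal P}]=\frac12I+\frac1{16}C$. On average, the tasks therefore apply a global correction to the low modes, although each of them reads only its own part of the gradient.

## 4 Convergence Analysis

We first describe when $\lambda$ cannot be beaten, then analyze rule (1), and finally bound all rules. The proofs are in Appendix A.

### 4.1 Static Partitions and Hessian Blocks

**Proposition 1.** *Under dynamic partitioning, suppose that $B$ is the Hessian rule with any step size, or that no step $x\mapsto x-B(\mathcal P)\nabla f(x)$ ever increases $f$. Then $\delta\le3\sqrt\lambda$, and $\delta\le4\lambda$ if $\beta=0$. Under static partitioning, the same bounds hold for every block rule, with $\lambda_{\min}(\Lambda_{\mathcal P})$ in place of $\lambda$.*

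The static statement is a form of the classical results of Section 2.2. The dynamic statement shows that a faster rule must use preconditioners that would diverge if the partition were frozen.

### 4.2 The Masked Inverse

**Theorem 2.** *Let $0\prec H\preceq I$, and let $s>0$ be such that every row of $(sH^{-1}-I)_+$ has squared norm at most $1/K$. Then (1) is a block rule, and under dynamic partitioning*

$$\mathbb E\|\nabla f(y_t)\|^2\le 8n\,r^t\,\|\nabla f(x_0)\|^2$$

*in both of the following cases:*

1. *$\beta=0$ and $r=1-s/16$;*
2. *$\beta=r=\frac{1-\theta}{1+\theta}$ with $\theta=\sqrt{s/32}$.*

*In particular, $\delta\ge s/16$ in the first case and $\delta\ge\sqrt s/4$ in the second.*

No structure is assumed of $H$. The choice $s=h_1$ is always admissible, and so is $s=(K\max_i(H^{-2})_{ii})^{-1/2}$. The operator norm of $H^{-1}$ can thus be traded for its largest row norm. Each eigenvalue below $s/2$ contributes at least $1$ to $\|(sH^{-1}-I)_+\|_F^2\le b$, so $C$ is built from at most $b$ eigenpairs.

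### 4.3 The Optimal Rate

**Definition 2 (Soft minimum).** Let $\sigma=\sigma(H)$ be the unique solution of

$$\sum_{i=1}^n\Big(\frac{\sigma}{h_i}-1\Big)_+^2=b .$$

The definition gives

$$h_1\le\sigma\le(1+\sqrt b)\,h_1,\qquad \sqrt b\le\sigma\|H^{-1}\|_F\le\sqrt b+\sqrt n .$$

For fixed $K$, the number $1/\sigma$ is therefore comparable to the root mean square of the inverse eigenvalues. It determines the optimal rate under two assumptions.

**Assumption 1 (Delocalization).** For some $\mu\ge1$ and all $u>0$, the spectral projector $E_u$ of $H$ for the interval $[0,u]$ satisfies $\max_i(E_u)_{ii}\le\mu\operatorname{tr}(E_u)/n$.

**Assumption 2 (Well-conditioned blocks).** For some $\gamma>0$ there are diagonal matrices $0\prec D(\mathcal P)\preceq H_{\mathcal P}$ with $\mathbb E[D_{ii}^{-2}\mid i\sim j]\le\gamma^{-2}$ for all $i\neq j$.

Assumption 1 holds with $\mu=1$ if $H$ is invariant under a transitive group of coordinate permutations. Assumption 2 holds if $H_{\mathcal P}\succeq\gamma I$ for all $\mathcal P$, but it also allows rare bad blocks.

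**Theorem 3.** *Under Assumptions 1 and 2,*

$$\frac{\sigma}{16\sqrt\mu}\le\delta^\star(H)\le\frac{5\mu\sigma}{\gamma},\qquad\quad \frac{\sqrt\sigma}{4\mu^{1/4}}\le\delta^\star_{\rm mom}(H)\le3\sqrt{\frac{\mu\sigma}\gamma},$$

*whereas $\lambda\le h_1/\gamma$. Both lower bounds are achieved by (1) with $s=\sigma/\sqrt\mu$.*

When $\mu$ and $\gamma$ are constants, the Hessian rule thus falls short of the optimum by a factor $\Omega(\sigma/h_1)$, and $\sigma/h_1$ can be as large as $\sqrt b$. Momentum does not close this gap, since it accelerates the optimal rule as well.

### 4.4 General Quadratics

Without the assumptions the gain can be much larger than $\sqrt b$. It is still limited by the spectrum of $\Lambda$.

**Theorem 4.** *For every $H\succ0$,*

$$\delta^\star(H)\le4\Big(\frac1n\operatorname{tr}\Lambda^{-2}\Big)^{-1/3}\le4\,(n\lambda^2)^{1/3}.$$

Theorem 6 below shows that this is sharp up to the constant.

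## 5 Effect of the Block Rule

### 5.1 Uniform Negative Correlations

Uniform positive correlations are the main example of Mendler-Dünner and Lucchi. We reverse the sign, as in an example of Tu et al. (2017). For $0<\epsilon<1$, let

$$H=I-\frac{1-\epsilon}{n}\mathbf 1\mathbf 1^\top,\qquad Q=I-\frac{1-\epsilon}{b}\mathbf 1\mathbf 1^\top .$$

*(i) Hessian blocks.* Since $H_{\mathcal P}\succeq\frac12I$, we have $\Lambda_{\mathcal P}\preceq2H$. By Proposition 1, without momentum the Hessian rule has rate at most $8\epsilon$. So does every static rule.

*(ii) Blocks of $Q$.* Let $\Gamma$ be the projector that averages within each block. Then $Q_{\mathcal P}^{-1}=I+(\epsilon^{-1}-1)\Gamma$. The iteration matrix $I-Q_{\mathcal P}^{-1}H$ annihilates $\mathbf 1$ and acts on $\mathbf 1^\perp$ as $-(\epsilon^{-1}-1)\Gamma$. By symmetry,

$$\mathbb E\|\Gamma u\|^2=\frac{K-1}{n-1}\|u\|^2\le\frac{\|u\|^2}{b}\qquad\text{for }u\perp\mathbf 1 .$$

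With $\eta=1$, each step therefore multiplies the expected suboptimality by at most $1/(\epsilon^2b)$.

For large $b$ and $\epsilon=2/\sqrt b$, replacing $H$ by $Q$ in the original algorithm raises the rate from at most $16/\sqrt b$ to at least $3/4$. Here $Q$ is indefinite, although all its blocks are positive definite.

### 5.2 Lattice Laplacians

The previous example has a single small eigenvalue. For one with many, let $L$ be the graph Laplacian of the torus $(\mathbb Z/N\mathbb Z)^d$ with $N\ge3$ and $n=N^d$, and put

$$H=\frac{L+N^{-2}I}{4d+1}.$$

**Proposition 5.** *Assumptions 1 and 2 hold with $\mu=1$ and with $\gamma$ depending only on $d$. With constants depending only on $d$,*

$$\lambda\lesssim\frac1{N^2},\qquad \max_{\mathcal P}\lambda_{\min}(\Lambda_{\mathcal P})\lesssim\frac{b^{1/d}}{N^2},\qquad \sigma\asymp\frac1{N^2}\cdot\begin{cases}\sqrt b,&d\le3,\\ \sqrt{b/\log b},&d=4,\\ b^{2/d},&d\ge5.\end{cases}$$

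The proof is in Appendix B.1. For fixed $K$ and $\beta=0$, Proposition 1 and Theorem 3 give the following values of $1/\delta$.

| | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|
| Dynamic, Hessian rule | $\Omega(N^2)$ | $\Omega(N^2)$ | $\Omega(N^2)$ | $\Omega(N^2)$ |
| Best static partition, best rule | $\Omega(N)$ | $\Omega(N)$ | $\Omega(N)$ | $\Omega(N)$ |
| Dynamic, best rule | $\Theta(N)$ | $\Theta(\sqrt N)$ | $\Theta(\sqrt{\log N})$ | $\Theta(1)$ |

With momentum, every entry is replaced by its square root. With Hessian blocks, random partitions do no better in order than gradient descent. With rule (1) and $d\ge3$, they beat every static partition by a polynomial factor.

### 5.3 A Rigid Hub

The extremal examples for Theorem 4 contain $m$ tightly coupled coordinates, which can move together only when they share a block. This happens with probability

$$q=\prod_{i=1}^{m-1}\frac{b-i}{n-i}\le K^{-(m-1)} .$$

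**Theorem 6.** *For all $K,b\ge2$ and $1\le m<b$, there are $H\succ0$ and a symmetric $Q$, with $Q_{\mathcal P}\succ0$ for all $\mathcal P$, such that $n\lambda^2\le24q^3$ and the dynamic rule $B(\mathcal P)=Q_{\mathcal P}^{-1}$ with $\beta=0$ has rate*

$$\delta\ge\frac q5\ge\frac1{15}(n\lambda^2)^{1/3}.$$

The proof is in Appendix B.2. The limit of Theorem 4 is thus reached by the original algorithm with one fixed matrix $Q$. Its advantage over the Hessian rule with the best step size is $\Omega(\sqrt{n/q})$, which is exponential in $b$ when $m=b-1$.

## 6 Conclusion

Repartitioning changes which blocks are optimal. For delocalized problems with well-conditioned blocks, the optimal rate is set by a soft minimum of the spectrum. In general, and without momentum, a change of blocks can raise a rate of order at most $\lambda$ to order $(n\lambda^2)^{1/3}$, and no further.

These results concern mean-square iteration counts for quadratics. They do not charge for constructing the preconditioner, and we make no claim about running time. It remains open whether the matrix $C$ can be learned cheaply during the iteration.

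## A Proofs for Section 4

### A.1 Necessary Conditions for Convergence

Put

$$z_t=H^{1/2}(x_t-x^\star),\qquad w_t=H^{1/2}(y_t-x^\star),\qquad M=H^{1/2}B(\mathcal P)H^{1/2},\qquad \bar M=\mathbb EM .$$

Then $f(x_t)-f^\star=\frac12\|z_t\|^2$ and $z_{t+1}=(I-M)w_t$, with an independent copy of $M$ in each step. Static partitioning is the case of a deterministic $M$.

Let $\Pi_k$ be the orthogonal projector onto $H^{1/2}\mathbb R^{\mathcal P_k}$. Then $\Lambda_{\mathcal P}=\sum_k\Pi_k$, which has trace $n$. Splitting $B(\mathcal P)$ into its blocks gives $M=\sum_kM_k$ with $M_k=\Pi_kM_k\Pi_k\succeq0$. For symmetric $X$ we have $\operatorname{tr}(M_kXM_lX)=\|M_k^{1/2}XM_l^{1/2}\|_F^2\geq0$, and hence

$$0\le\sum_k\operatorname{tr}(M_kXM_kX)\le\operatorname{tr}(MXMX). \tag{2}$$

Define two operators on symmetric matrices,

$$\mathcal T(X)=\mathbb E[(I-M)X(I-M)],\qquad\mathcal N(X)=\mathbb E[(M-\bar M)X(M-\bar M)].$$

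Both are self-adjoint for the trace inner product and preserve the semidefinite order. If $\beta=0$, then $\mathbb E[z_tz_t^\top]=\mathcal T^t(z_0z_0^\top)$. The matrices $z_0z_0^\top$ span all symmetric matrices, and on semidefinite matrices the trace is equivalent to the Frobenius norm. Therefore

$$\delta=1-\|\mathcal T\|\qquad\text{if }\beta=0. \tag{3}$$

**Lemma 7.** *Suppose that $\delta>0$.*

*(a) We have $\bar M\preceq2I$ and $\delta\le2\sqrt{\lambda_{\min}(\bar M)}$. If $\beta=0$, then $\delta\le2\lambda_{\min}(\bar M)$.*

*(b) We have $\mathbb E\|M\|_F^2\le5n$.*

*(c) If $\beta=0$, then $\mathbb E\operatorname{tr}(MXMX)\le2\operatorname{tr}(\bar MX^2)$ for all symmetric $X$.*

*Proof.* (a) Let $z_0$ be an eigenvector of $\bar M$ with eigenvalue $a\ge0$. Then $\mathbb Ez_k=u_kz_0$, where $u_{-1}=u_0=1$ and

$$u_{k+1}=(1-a)v_k,\qquad v_k=(1+\beta)u_k-\beta u_{k-1}. \tag{4}$$

If $a=0$ the sequence is constant, so $a>0$. Let $\omega_1,\omega_2$ be the roots of

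$$\pi(\omega)=\omega^2-(1-a)(1+\beta)\omega+(1-a)\beta .$$

They satisfy $(1-\omega_1)(1-\omega_2)=\pi(1)=a\neq0$. Moreover $u_k-\omega_2u_{k-1}=\omega_1^k(1-\omega_2)$, and likewise with the roots exchanged. Since $\mathbb E\|z_k\|^2\ge\|\mathbb Ez_k\|^2$, it follows that $|\omega_i|^2\le1-\delta<1$ for both roots.

Hence $\pi(-1)=1+(1-a)(1+2\beta)>0$, which gives $a<2$. One root lies within $\sqrt a$ of $1$, so $1-\delta\ge1-2\sqrt a$. If $\beta=0$, one root equals $1-a$, so $1-\delta\ge1-2a$.

(b) Given the past, $w_{t+1}$ has covariance $(1+\beta)^2\mathcal N(w_tw_t^\top)$. By induction, $\mathbb E[w_tw_t^\top]\succeq\mathcal N^t(z_0z_0^\top)\succeq0$. The left side tends to zero for every $z_0$, so $\|\mathcal N\|<1$. Thus $\mathbb E\|M-\bar M\|_F^2=\langle I,\mathcal N(I)\rangle\le n$. By (a), $\|\bar M\|_F^2\le4n$.

(c) By (3), $\langle X,\mathcal T(X)\rangle\le\|X\|_F^2$. Expanding the left side gives the claim. ∎

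### A.2 Proof of Proposition 1

We may assume $\delta>0$. By Lemma 7(a), it suffices to show $\bar M\preceq2\,\mathbb E\Lambda_{\mathcal P}$.

For the Hessian rule, $\bar M=\eta\Lambda\preceq2I$, and taking traces gives $\eta\le2$.

If no step increases $f$, then $M\preceq2I$ for every partition. In the static case the same holds by Lemma 7(a). In both cases $M_k\preceq M\preceq 2I$, so $M_k\preceq2\Pi_k$. Summing over $k$ gives $M\preceq2\Lambda_{\mathcal P}$. ∎

### A.3 Proof of Theorem 2

**Lemma 8.** *Let $\chi_{ij}$ be the indicator of $i\sim j$. For all real $\alpha_{ij}$,*

$$\operatorname{Var}\Big(\sum_{i<j}\alpha_{ij}\chi_{ij}\Big)\le2p\sum_{i<j}\alpha_{ij}^2 .$$

*Proof.* Let $\Sigma$ be the covariance matrix of $\chi$, and let $A$ be the $n\times\binom n2$ incidence matrix of points and pairs, which has rank $n$. An entry of $\Sigma$ depends only on the size of the intersection of its two pairs. Hence $\Sigma$ is a linear combination of $I$, $A^\top A$ and $\mathbf 1\mathbf 1^\top$, and it acts as a scalar on $\ker A\subseteq\mathbf 1^\perp$. Since $A\chi=(b-1)\mathbf 1$ is deterministic, $\Sigma$ vanishes on $(\ker A)^\perp$. The scalar is therefore

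$$\frac{\operatorname{tr}\Sigma}{\binom n2-n}=p(1-p)\frac{n-1}{n-3}=p\,\frac{n-b}{n-3}\le2p .\qquad∎$$

**Step 1: the rule.** Since $H\preceq I$, the hypothesis forces $(s-1)_+^2\le1/K$, so $s<2$. Apply the scalar inequalities $(u-2)_+^2\le(u-1)_+^2$ and $4(u-2)_+\le(u-1)_+^2$ to $sH^{-1}$. Using $1/K\le2p$, we obtain

$$\sum_jC_{ij}^2\le2p,\qquad C_{ii}\le p/2 . \tag{5}$$

As $C_{\mathcal P}\succeq0$, we have $W_{\mathcal P}\succeq\frac12I-\frac1{16p}\operatorname{diag}C\succ0$. So (1) is a block rule.

On an eigenvector of $H$ with eigenvalue $h$, the matrix $\mathbb E[W_{\mathcal P}]H$ has eigenvalue $a=\frac h2+\frac1{16}(s-2h)_+$. Treating $h\le s/2$ and $h>s/2$ separately gives

$$\max\{h/2,\ s/16\}\le a\le1/2 . \tag{6}$$

**Step 2: the mean recursion.** Let $\phi_k(h)$ and $\psi_k(h)$ be the values of $v_k$ in (4) for the initial data $(u_{-1},u_0)=(0,1)$ and $(1,1)$, respectively. We claim that

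$$\psi_k^2\le4r^k,\qquad\sum_{k\ge0}r^{-k-1}\phi_k^2\le\frac4{a^2}. \tag{7}$$

In case 1, $\phi_k=\psi_k=(1-a)^k$ and $r\ge1-a$. The sum is at most $1/(a(1-a))\le2/a$, and (7) follows.

In case 2, put $V_k=u_k^2-u_{k-1}u_{k+1}$. The recursion (4) gives $V_{k+1}=(1-a)\beta V_k$. Substitute $u_{k+1}=(1-a)v_k$ and $u_{k-1}=((1+\beta)u_k-v_k)/\beta$, and minimize over $u_k$. This yields

$$V_k\ge\frac{1-a}\beta\Big(1-\frac{(1-a)(1+\beta)^2}{4\beta}\Big)v_k^2=\frac{1-a}{\beta}\cdot\frac{a-\theta^2}{1-\theta^2}\,v_k^2\ge\frac a{4\beta}v_k^2 ,$$

because $\theta^2\le a/2$ and $a\le1/2$. Hence $v_k^2\le\frac4a\beta^{k+1}(1-a)^kV_0$. We have $V_0=1$ for $\phi$ and $V_0=a$ for $\psi$, which proves (7).

**Step 3: the noise.** Let $g_t=\nabla f(y_t)$ and $\zeta_t=(W_{\mathcal P^t}-\mathbb EW_{\mathcal P})g_t$. The $\zeta_t$ are martingale differences. For a fixed vector $e$,

$$e^\top\zeta_t=\frac1{16p}\sum_{i<j}C_{ij}(e_ig_{t,j}+e_jg_{t,i})(\chi_{ij}-p).$$

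The partition $\mathcal P^t$ is independent of $g_t$, so Lemma 8 gives

$$\mathbb E(e^\top\zeta_t)^2\le\frac1{64p}\sum_{i,j}e_i^2C_{ij}^2\,\mathbb Eg_{t,j}^2 .$$

Together with (5), this shows that for any scalar $G$,

$$\mathbb E[g_tg_t^\top]\preceq GI\quad\Longrightarrow\quad\mathbb E[\zeta_t\zeta_t^\top]\preceq\tfrac G{32}I . \tag{8}$$

**Step 4: induction.** By linearity,

$$g_t=\psi_t(H)g_0-\sum_{k=0}^{t-1}H\phi_k(H)\,\zeta_{t-1-k}.$$

Suppose that $\mathbb E[g_jg_j^\top]\preceq8r^j\|g_0\|^2I$ for all $j<t$. Cross terms have mean zero, so (7) and (8) give

$$\mathbb E[g_tg_t^\top]\preceq r^t\|g_0\|^2\Big(4I+\frac14\sum_{k\ge0}r^{-k-1}H^2\phi_k(H)^2\Big).$$

By (6) and (7), each eigenvalue of the sum is at most $4h^2/a^2\le16$. This closes the induction, and taking traces proves the stated inequality.

Since $z_{t+1}=(I-M)w_t$ with $M$ bounded, we conclude that $\delta\ge1-r$. In case 2, $\theta\le\frac14$, so $1-r\ge\frac85\theta\ge\sqrt s/4$. ∎

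### A.4 Proof of Theorem 3

If $\varphi$ is nonnegative and nonincreasing, then $\varphi(H)$ is a nonnegative combination of the projectors $E_u$. Assumption 1 therefore gives

$$\varphi(H)_{ii}\le\mu\operatorname{tr}\varphi(H)/n . \tag{9}$$

**Lower bounds.** Let $s=\sigma/\sqrt\mu$ and $\varphi(h)=(s/h-1)_+^2\le\mu^{-1}(\sigma/h-1)_+^2$. Then $\operatorname{tr}\varphi(H)\le b/\mu$, so $\varphi(H)_{ii}\le1/K$ by (9). Theorem 2 applies.

**The bound on $\lambda$.** Since $\sum_{j\ne i}\chi_{ij}=b-1$, averaging Assumption 2 over $j$ gives $\mathbb ED_{ii}^{-2}\le\gamma^{-2}$. Hence $\mathbb EH_{\mathcal P}^{-1}\preceq\mathbb ED^{-1}\preceq I/\gamma$, and so $\Lambda\preceq H/\gamma$.

**Upper bounds.** Take any rule and momentum with $\delta>0$. Write $B=B(\mathcal P)$ and $\bar B=\mathbb EB$. By $D\preceq H_{\mathcal P}$, (2) and Lemma 7(b),

$$\sum_{i,j}\mathbb E[B_{ij}^2D_{ii}D_{jj}]=\mathbb E\operatorname{tr}(BDBD)\le\mathbb E\operatorname{tr}(BH_{\mathcal P}BH_{\mathcal P})=\mathbb E\sum_k\|M_k\|_F^2\le5n .$$

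The entry $B_{ij}$ vanishes unless $i\sim j$, so Cauchy–Schwarz gives

$$\bar B_{ij}^2\le\mathbb E[B_{ij}^2D_{ii}D_{jj}]\cdot\mathbb E\big[\chi_{ij}D_{ii}^{-1}D_{jj}^{-1}\big].$$

The last factor is at most $p/\gamma^2$ for $i\ne j$, and at most $1/\gamma^2$ for $i=j$. As $np\le b$, we obtain

$$\sum_{i\ne j}\bar B_{ij}^2\le\frac{5b}{\gamma^2},\qquad\operatorname{tr}\bar B\le\Big(n\sum_i\bar B_{ii}^2\Big)^{1/2}\le\frac{\sqrt5\,n}\gamma .$$

Let $Z=(\sigma H^{-1}-I)_+$, so that $\|Z\|_F^2=b$. Using Cauchy–Schwarz off the diagonal and (9) on it,

$$\operatorname{tr}(Z\bar B)\le\frac{\sqrt5}\gamma\,(b+\mu\operatorname{tr}Z)\le\frac{\sqrt5\,\mu}\gamma\,(b+\operatorname{tr}Z).$$

On the other hand, $\bar B\succeq\lambda_{\min}(\bar M)H^{-1}$ and $\sigma ZH^{-1}=Z^2+Z$, so

$$\operatorname{tr}(Z\bar B)\ge\frac{\lambda_{\min}(\bar M)}\sigma\,(b+\operatorname{tr}Z).$$

Thus $\lambda_{\min}(\bar M)\le\sqrt5\,\mu\sigma/\gamma$. Lemma 7(a) gives both upper bounds, since $2\sqrt5<5$ and $2\cdot5^{1/4}<3$. ∎

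### A.5 Proof of Theorem 4

Let $\beta=0$ and $\delta>0$. Let $e_1,\dots,e_n$ be an orthonormal eigenbasis of $\Lambda$ with eigenvalues $\ell_i$, and put $m_i=e_i^\top\bar Me_i$. By Lemma 7(a), $\delta/2\le m_i\le2$.

Consider the symmetric bilinear form

$$[X,Y]:=\mathbb E\sum_k\operatorname{tr}(M_kXM_kY)$$

on symmetric matrices. By (2) and Lemma 7(c), it satisfies $0\le[X,X]\le2\operatorname{tr}(\bar MX^2)$.

We have $m_i=\mathbb E\sum_k\langle\Pi_ke_i,M_ke_i\rangle$ and $\mathbb E\sum_k\|\Pi_ke_i\|^2=\ell_i$. Cauchy–Schwarz therefore gives

$$m_i^2\le\ell_i\;\mathbb E\sum_k\|M_ke_i\|^2=\ell_i\,[e_ie_i^\top,I].$$

Set $X=\sum_i(m_i/\ell_i)e_ie_i^\top$ and $R=\sum_im_i^3/\ell_i^2$. Then

$$[X,I]\ge R,\qquad[X,X]\le2R,\qquad[I,I]\le4n .$$

Cauchy–Schwarz for the form $[\cdot,\cdot]$ yields $R^2\le8nR$. Hence $(\delta/2)^3\operatorname{tr}\Lambda^{-2}\le R\le8n$, which is the first inequality. The second follows from $\operatorname{tr}\Lambda^{-2}\ge\lambda^{-2}$. ∎

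## B Analysis of the Examples

### B.1 Proof of Proposition 5

**The assumptions.** The spectral projectors commute with translations, so their diagonals are constant and $\mu=1$.

Let $L'\preceq L$ be the Laplacian of the edges in the first coordinate direction. Split each cycle in this direction into maximal runs of consecutive sites from one block, and let $\ell_i$ be the length of the run containing $i$. The matrix $(L'+N^{-2}I)_{\mathcal P}$ is a direct sum over the runs.

On a run of length $\ell<N$, the matrix $L'$ restricts to the tridiagonal matrix with entries $(-1,2,-1)$. Its least eigenvalue is $4\sin^2\frac{\pi}{2\ell+2}\ge\ell^{-2}$. On a run of length $N$, the term $N^{-2}I$ gives the same bound. Masking preserves the semidefinite order, so we may take $D_{ii}=\ell_i^{-2}/(4d+1)$.

If $\ell_i\ge k$, then one of at most $k$ intervals of $k$ sites containing $i$ lies in the block of $i$. Given $i\sim j$, the other $b-2$ members of that block are uniformly distributed, and $\frac{b-2}{n-2}\le\frac12$. Hence

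$$\Pr(\ell_i\ge k\mid i\sim j)\le k\,2^{-(k-2)} .$$

So $\mathbb E[\ell_i^4\mid i\sim j]$ is bounded by an absolute constant, which proves Assumption 2. Theorem 3 then gives $\lambda\lesssim N^{-2}$.

**Static partitions.** By the edge-isoperimetric inequality (Bollobás and Leader, 1991), a set $S$ of at most $n/2$ sites has $|\partial S|\ge c_d|S|^{1-1/d}$ boundary edges, where $c_d>0$. Therefore

$$\lambda_{\min}(\Lambda_{\mathcal P})\le\frac{\mathbf 1^\top H\mathbf 1}{\mathbf 1^\top H_{\mathcal P}\mathbf 1}\le\frac{nN^{-2}}{\sum_k|\partial\mathcal P_k|}\le\frac{b^{1/d}}{c_dN^2}.$$

**The soft minimum.** The eigenvalue of $H$ at an integer frequency $k\in(-N/2,N/2]^d$ is comparable to $(1+|k|^2)/N^2$. Counting frequencies gives $h_j\asymp j^{2/d}/N^2$. Since $\sigma$ is monotone and homogeneous in the eigenvalues, $\sigma\asymp\tau/N^2$, where $\tau\in(1,2N^2)$ solves

$$F(\tau):=\sum_{j\le n}(\tau j^{-2/d}-1)_+^2=b .$$

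Put $G(u)=u^2\sum_{j\le\min(n,u^{d/2})}j^{-4/d}$. A termwise comparison gives $F(u)\le G(u)\le F(2u)$. For $1\le u\le2N^2$, the function $G(u)$ is of order $u^2$ if $d\le3$, of order $u^2\log(2u)$ if $d=4$, and of order $u^d$ if $d\ge5$. Solving for $\tau$ gives the claim. ∎

### B.2 Proof of Theorem 6

**Construction.** Split $[n]$ into a hub $J$ of size $m$ and its complement $U$. Since $m<b$, every block meets $U$. Put

$$n_0=n-m-1,\qquad T=\sqrt{\frac{n_0}{12q}},\qquad\alpha^2=\frac{(n-m)(n-b)}{T(b-m)},$$

and note that $n_0\ge(K-1)b\ge n/2$.

Let $\bar x$ be the mean of $x$ over $U$, and let $Rx=x_J-\bar x\mathbf 1$. For a large parameter $\nu$, introduce the linear coordinates

$$u=x_U-\bar x\mathbf 1\in\mathbf 1^\perp\subset\mathbb R^U,\qquad v=\alpha\bar x\in\mathbb R,\qquad w=\sqrt\nu\,Rx\in\mathbb R^J .$$

Define $H$ and $Q$ by

$$x^\top Hx=\|u\|^2+v^2+\|w\|^2,\qquad x^\top Qx=\|u\|^2+(1-T)v^2+K\|w\|^2 .$$

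A common rescaling of $H$ and $Q$ achieves $H\preceq I$ and changes neither $\lambda$ nor $\delta$. Take $x^\star=0$. Up to an isometry, $(u,v,w)$ is the vector $z$ of Appendix A.1.

**The limit $\nu\to\infty$.** Fix a block $S$, and let $V_S=\mathbb R^S\cap\ker R$. There are two cases.

- If $J\not\subseteq S$, then $\bar x=0$ on $V_S$. So $V_S$ consists of the vectors $(u,0,0)$ with $u$ supported on $S\cap U$ and summing to zero.
- If $J\subseteq S$, there is one further direction, given by $x_U=\mathbf 1_{S\cap U}$. By the choice of $\alpha$, it is spanned by $\kappa=(\xi,T^{-1/2},0)$, where $\xi$ is the unit vector along $\mathbf 1_{S\cap U}-\frac{b-m}{n-m}\mathbf 1$.

The vector $\kappa$ is orthogonal to the zero-sum vectors on $S\cap U$ for both quadratic forms. The form of $H$ takes the value $1+1/T$ at $\kappa$, and the form of $Q$ takes the value $1/T>0$.

Choose a basis of $V_S$, and extend it to a basis of $\mathbb R^S$ by fixed vectors $x'$ multiplied by $\nu^{-1/2}$. In the coordinates $(u,v,w)$, the added vectors converge to $(0,0,Rx')$. The Gram matrices of this basis for $H$ and for $Q$ therefore converge to block-diagonal, positive definite limits. In particular, all $Q_{\mathcal P}$ are positive definite for large $\nu$.

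Let $E$ be the event that $J$ lies in one block, so that $\Pr(E)=q$. Let $\Gamma$ be the projector of rank $K-1$ in $\mathbf 1^\perp$ onto the vectors that are constant on each $\mathcal P_k\cap U$. Let $\Pi_k'$ be the projector onto $R\,\mathbb R^{\mathcal P_k}$. Inverting the Gram matrices and summing over the blocks shows that, for the rule $Q_{\mathcal P}^{-1}$,

$$M\ \longrightarrow\ \Big((I-\Gamma)\oplus0\oplus\frac1K\sum_k\Pi'_k\Big)+\mathbf 1_E\,T\,\kappa\kappa^\top . \tag{10}$$

The limit of $\Lambda_{\mathcal P}$ has the same form, without the factor $1/K$ and with $(1+1/T)^{-1}$ in place of the coefficient $T$.

**The Hessian rule.** The diagonal entry of $\Lambda$ in the direction $v$ tends to $q/(T+1)$. Hence $\lambda\le q/T$ for large $\nu$, and

$$n\lambda^2\le\frac{12nq^3}{n_0}\le24q^3 .$$

**The rule $Q_{\mathcal P}^{-1}$.** Consider one step $(u,v,w)\mapsto(u',v',w')$ of the limiting iteration (10).

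Since $R\,\mathbb R^{\mathcal P_k}\supseteq\mathbb R^{J\cap\mathcal P_k}$, we have $\frac1KI\preceq\frac1K\sum_k\Pi_k'\preceq I$. If $m\ge2$, then $q\le1/K$. If $m=1$, then every $\Pi'_k$ equals $1$. In both cases $\|w'\|\le(1-q)\|w\|$.

Outside $E$, we have $u'=\Gamma u$ and $v'=v$. On $E$, we have $\Gamma\xi=\xi$ and

$$u'=\Gamma u-(T\,\xi^\top u+\sqrt T\,v)\,\xi,\qquad v'=-\sqrt T\,\xi^\top u .$$

Invariance under permutations of $U$ gives, on the $n_0$-dimensional space $\mathbf 1^\perp$,

$$\mathbb E\Gamma=\frac{K-1}{n_0}I\preceq\frac12I,\qquad\mathbb E[\xi\mid E]=0,\qquad\mathbb E[\xi\xi^\top\mid E]=\frac I{n_0}.$$

Using $(T-1)^2-1\le T^2$, we obtain

$$\mathbb E\,v'^2=(1-q)v^2+\frac{qT}{n_0}\|u\|^2,\qquad\mathbb E\|u'\|^2\le\Big(\frac12+\frac{qT^2}{n_0}\Big)\|u\|^2+qTv^2 .$$

Let $\Phi=\|u\|^2+2Tv^2+\|w\|^2$. As $qT^2/n_0=1/12$,

$$\mathbb E\,\Phi'\le\frac34\|u\|^2+\Big(1-\frac q2\Big)2Tv^2+(1-q)^2\|w\|^2\le\Big(1-\frac q4\Big)\Phi .$$

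The limiting iteration thus has rate at least $q/4$. By (3), the rate depends continuously on the finitely many matrices $M$. So $\delta\ge q/5$ for all sufficiently large $\nu$. Finally, $(n\lambda^2)^{1/3}\le24^{1/3}q<3q$, which gives the last inequality of the theorem. ∎
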